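\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\renewcommand{\abstractname}{Summary}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\ze}{\bm{\zeta}}
\newcommand{\eps}{\bm{\epsilon}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\mathrm{dom}\,}
\allowdisplaybreaks

\title{Composite Optimization with Coupling Constraints under Link-Dependent Delays: Last-Iterate Primal and Dual Rates of the Asynchronous Dual Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
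\maketitle

\begin{abstract}
This paper studies the asynchronous dual proximal gradient algorithm of Wang and Hu, by which a network of agents minimizes a sum of composite costs under affine coupling constraints. They proved an $O(1/K)$ bound on the dual objective. Their theorem requires that all agents have the same delay at each instant, and that the step-sizes be at most $1/(h(D+1)^2)$, where $D$ bounds the delay and $h$ is a network-wide smoothness constant. We prove an $O(1/K)$ bound when every link has its own arbitrary bounded delay sequence. The step-size condition is local and is linear in a root mean square of the incoming delay bounds. We also obtain the rate $O(1/K)$ for the constraint violation and the primal cost error at the last iterate, where the usual conversion from a dual bound gives $O(1/\sqrt K)$. The constants are explicit and involve no level-set radius. The main tool is a residual energy that decreases at every step, whatever the delays are. For this algorithm the three bounds are tight up to absolute constants, and the step-size limit is tight up to a factor of $3/2$.
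\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Resource allocation, flow control and electricity pricing all lead to problems in which agents with private costs are tied together by linear constraints. Dual methods suit these problems, because each agent can answer the current prices with a local computation. If the costs have a simple non-smooth part, the dual proximal gradient method treats that part by a proximal step \cite{BT14,NN17}.

Two questions arise when such a method runs on a real network. The first concerns the delays. Links differ, so two agents usually hold copies of different ages of the same neighbour's decision. The second concerns the output. The agents act on their current decisions, so the quantities of interest are the infeasibility and the cost of the last primal iterate. This paper answers both questions for the asynchronous dual proximal gradient (Asyn-DPG) algorithm of Wang and Hu \cite{WH21}.

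\subsection{Literature Review}

The main theorem of \cite{WH21} (Theorem 2 there) assumes that at instant $k$ all agents use the dual gradient from one common instant $\tau(k)\ge k-D$. With step-sizes $c_i\le 1/(h(D+1)^2)$, it bounds the dual objective error by $O(1/K)$. The constant is of order $h(D+1)^2$ times the squared initial distance, and $h$ is a sum over all agents.

Better dependence on $D$ is known from the proximal incremental aggregated gradient (PIAG) method. Sun et al.\ \cite{Sun19} allow step-sizes below $1/(h(D+\frac12))$. Feyzmahdavian and Johansson \cite{FJ23} prove an objective bound of order $h(D+1)/K$, and Wu et al.\ \cite{Wu22} obtain such a bound with delay-adaptive step-sizes. In PIAG, different summands may have different delays, but all coordinates use the same copy of each summand's gradient. This excludes delays that depend on the receiving agent. Moreover, the stationarity estimate of \cite{Wu22} is for the best iterate.

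Receiver-dependent delays belong to the partially asynchronous model \cite{BeTs89}. In that model, Low and Lapsley \cite{LL99} and Bianchi et al.\ \cite{BAG21} prove convergence of dual ascent without a rate, and the latter name rates as an open question. Sublinear rates for asynchronous coordinate descent are known under coercivity \cite{SHY17}. For other asynchronous dual schemes there are rates for averaged iterates: Su et al.\ \cite{Su21} obtain $O(1/\sqrt K)$, and Wang and Hu \cite{WH22} obtain an ergodic rate when a bound on the optimal multipliers is available.

At the last primal iterate, the standard conversion turns a dual error $O(1/K)$ into infeasibility and cost error $O(1/\sqrt K)$ \cite{LJ16,NP16}. Necoara and Patrascu \cite{NP16} improve this to $O(1/K)$ for the synchronous dual gradient method with equality constraints. Such improvements rest on the monotone decrease of the gradient norm (see \cite{THG18} for the proximal case), which fails under delays. Accelerated delayed methods also exist, based on waiting \cite{Wood18} or on momentum \cite{DREAM}. They are different algorithms, and our tightness claims do not concern them.

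The contributions of this paper are the following.
\begin{itemize}
\item We extend the $O(1/K)$ dual bound of \cite{WH21} to arbitrary bounded link-dependent delays. The factor $h(D+1)^2$ in the step-size condition is replaced by a neighbourhood smoothness constant times a root-mean-square delay.
\item We prove $O(1/K)$ bounds on the infeasibility and the cost error of the last primal iterate. To our knowledge these are new even for a common time-varying delay, as is the corresponding last-iterate residual bound for PIAG. We also show that the multipliers converge and that all three errors are $o(1/K)$ on each run.
\item We give examples that delimit the rates, the step-size range and the delay model.
\end{itemize}

Several ingredients are borrowed. The neighbourhood constants come from synchronous dual methods \cite{BNOT14,NN15}. Our residual function is a block-weighted form of the quantity in the proximal Polyak--\L{}ojasiewicz inequality \cite{KNS16}. Weighted sums of past increments are standard in delay analysis \cite{SHY17}, and potentials with weights $1$, $k$, $k^2$ are used without delays in \cite{TB19}. The averaging of subgradients in the proof of Lemma \ref{l3} was suggested by the multipliers of Zames and Falb \cite{ZF68}. The new steps are the monotone energy of Lemmas \ref{l3} and \ref{l4} and its use to control the distance to the solution.

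\subsection{Paper Structure and Notations}

Section \ref{s2} collects standard facts, and Section \ref{s3} states the problem. Section \ref{s4} describes the algorithm, its step-sizes and its output. Section \ref{s5} contains the results, Section \ref{s6} evaluates the step-size condition on an example, and Section \ref{s7} concludes. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb I_\Omega$ for the indicator function of a set $\Omega$. For a vector $\mb y$ with blocks $\mb y_i$ and step-sizes $c_i>0$, let
\[
\|\mb y\|_c^2=\sum_i c_i\|\mb y_i\|^2,\qquad \|\mb y\|_{1/c}^2=\sum_i \frac{\|\mb y_i\|^2}{c_i}.
\]
These norms are dual to each other, so $\langle\mb y,\mb y'\rangle\le\|\mb y\|_c\|\mb y'\|_{1/c}$.

\section{Preliminaries}\label{s2}

\subsection{Graph Theory}
The agents form the vertex set $\cV=\{1,\dots,N\}$ of an undirected graph. The set $\cN_i$ consists of agent $i$ and its neighbours. Thus $l\in\cN_i$ if and only if $i\in\cN_l$.

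\subsection{Proximal Mapping}
For a proper closed convex function $\varphi$ and $\alpha>0$, let $\prox^\alpha_\varphi[\mb u]$ be the minimizer of $\varphi(\cdot)+\frac1{2\alpha}\|\cdot-\mb u\|^2$. It is the unique point $\mb v$ with $(\mb u-\mb v)/\alpha\in\partial\varphi(\mb v)$.

\subsection{Fenchel Conjugate}
The conjugate of $\varphi$ is $\varphi^\diamond(\mb v)=\sup_{\mb u}\{\langle\mb u,\mb v\rangle-\varphi(\mb u)\}$.

\begin{Lemma}[{\cite[Chapters 4 and 5]{Beck17}}]\label{l1}
Let $\varphi$ be proper, closed and convex on $\R^n$.
\begin{enumerate}
\item[(i)] $\varphi(\mb u)+\varphi^\diamond(\mb v)\ge\langle\mb u,\mb v\rangle$. Equality is equivalent to $\mb v\in\partial\varphi(\mb u)$, and also to $\mb u\in\partial\varphi^\diamond(\mb v)$.
\item[(ii)] If $\varphi$ is $\sigma$-strongly convex, then $\varphi^\diamond$ has a $\frac1\sigma$-Lipschitz gradient on $\R^n$.
\item[(iii)] If $\varphi$ has an $L$-Lipschitz gradient on $\R^n$, then $\frac1L\|\nabla\varphi(\mb u)-\nabla\varphi(\mb v)\|^2$ is at most each of
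\[
2\big(\varphi(\mb u)-\varphi(\mb v)-\langle\nabla\varphi(\mb v),\mb u-\mb v\rangle\big)
\quad\text{and}\quad
\langle\nabla\varphi(\mb u)-\nabla\varphi(\mb v),\mb u-\mb v\rangle .
\]
\end{enumerate}
\end{Lemma}

\section{Problem Formulation}\label{s3}

We use the model of \cite{WH21}. Agent $i$ has a decision $\mb x_i\in\Omega_i\subseteq\R^M$ and a cost $f_i+g_i$. It also keeps a constraint $\mb A^{(i)}\mb x=\mb b^{(i)}$ on the stacked decision $\mb x$, where $\mb A^{(i)}=[\mb A^{(i)}_1,\dots,\mb A^{(i)}_N]\in\R^{B\times NM}$. With $G_i=g_i+\mathbb I_{\Omega_i}$, the problem is
\[
\textbf{(P1)}\quad \min_{\mb x}\ \sum_{i\in\cV}\big(f_i(\mb x_i)+G_i(\mb x_i)\big)\quad\text{subject to}\quad \mb A^{(i)}\mb x=\mb b^{(i)},\ \ i\in\cV .
\]
Its optimal value is denoted by $H^*$.

\begin{Assumption}\label{a1}
The functions $f_i$ and $G_i$ are proper, closed and convex, and $f_i$ is $\sigma_i$-strongly convex with $\sigma_i>0$.
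\end{Assumption}

\begin{Assumption}\label{a2}
$\mb A^{(i)}_l=\mb 0$ whenever $l\notin\cN_i$.
\end{Assumption}

\section{Dual Proximal Gradient Based Algorithm Development}\label{s4}

\subsection{Dual Problem}

Giving the non-smooth part its own variable turns (P1) into
\[
\textbf{(P2)}\quad \min_{\mb x,\mb z}\ \sum_{i\in\cV}\big(f_i(\mb x_i)+G_i(\mb z_i)\big)\quad\text{subject to}\quad \mb A^{(i)}\mb x=\mb b^{(i)},\ \ \mb x_i=\mb z_i,\ \ i\in\cV .
\]
Attach multipliers $\bm\theta_i$ to $\mb A^{(i)}\mb x-\mb b^{(i)}$ and $\bm\mu_i$ to $\mb x_i-\mb z_i$. Put $\lam_i=(\bm\theta_i,\bm\mu_i)$, and let $\lam$ collect these blocks. The negative of the dual function is the objective of
\[
\textbf{(P3)}\quad \min_{\lam}\ \Psi(\lam)=P(\lam)+\sum_{i\in\cV}q_i(\lam_i),\qquad P=\sum_{l\in\cV}p_l,
\]
where
\[
p_l(\lam)=f_l^\diamond(\mb C_l\lam)+\langle\mb b^{(l)},\bm\theta_l\rangle,\qquad
\mb C_l\lam=-\sum_{i\in\cN_l}(\mb A^{(i)}_l)^\top\bm\theta_i-\bm\mu_l,\qquad
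q_i(\lam_i)=G_i^\diamond(\bm\mu_i).
\]
The function $p_l$ is convex and depends only on the blocks $i\in\cN_l$. By Lemma \ref{l1}(ii), its gradient is Lipschitz with constant $h_l=\|\mb C_l\|^2/\sigma_l>0$. The constant used in \cite{WH21} is $h=\sum_{l\in\cV}h_l$.

Let $\mb x_l(\lam)=\nabla f_l^\diamond(\mb C_l\lam)$, and let $\nabla_i$ denote the gradient in the block $\lam_i$. Then
\begin{equation}\label{grad}
\nabla_iP(\lam)=\big(\mb b^{(i)}-\mb A^{(i)}\mb x(\lam),\ -\mb x_i(\lam)\big).
\end{equation}

\begin{Assumption}\label{a3}
The solution set $\cH$ of (P3) is non-empty.
\end{Assumption}

The set $\cH$ may be unbounded, as happens when the agents' constraints are redundant. We write $\Psi^*=\min\Psi$ and $\Delta(\lam)=\Psi(\lam)-\Psi^*$.

\subsection{Asynchronous Algorithm with Link-Dependent Delays}

At instant $k$, agent $i$ uses the information of agent $l$ from an instant $\tau_{il}(k)$. Starting from $\lam(0)\in\dom\Psi$, every agent performs
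\begin{equation}\label{alg}
\lam_i(k+1)=\prox^{c_i}_{q_i}\big[\lam_i(k)-c_i\mb v_i(k)\big],\qquad
\mb v_i(k)=\sum_{l\in\cN_i}\nabla_ip_l\big(\lam(\tau_{il}(k))\big).
\end{equation}
With $\mb x_l(t)=\mb x_l(\lam(t))$, this reads
\begin{align*}
\bm\theta_i(k+1)&=\bm\theta_i(k)+c_i\Big(\sum_{l\in\cN_i}\mb A^{(i)}_l\mb x_l(\tau_{il}(k))-\mb b^{(i)}\Big),\\
\bm\mu_i(k+1)&=\prox^{c_i}_{G_i^\diamond}\big[\bm\mu_i(k)+c_i\mb x_i(\tau_{ii}(k))\big].
\end{align*}
The algorithm of \cite{WH21} is the case $\tau_{il}(k)=\tau(k)$.

\begin{Assumption}\label{a4}
There are integers $D_{il}\ge0$ such that $\max\{0,k-D_{il}\}\le\tau_{il}(k)\le k$ for all $k\ge0$, $i\in\cV$ and $l\in\cN_i$. We put $D=\max_{i,l}D_{il}$.
\end{Assumption}

\begin{Remark}
The sequences $\tau_{il}$ need not be monotone or related to each other, so primal messages may be lost or arrive out of order. As in \cite{WH21}, each $\mb x_l(t)$ is computed from multipliers that carry the same counter $t$. Agent $l$ can ensure this by buffering the multipliers it receives, while the updates \eqref{alg} continue. If local computation is immediate and every transmission takes at most $d$ steps, then $D_{il}=2d$ is admissible.
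\end{Remark}

\subsection{Local Step-Sizes and Primal Output}

Each agent forms the constants
\begin{equation}\label{const}
\ell_i=\sum_{l\in\cN_i}h_l,\qquad
\delta_i=\Big(\frac1{\ell_i}\sum_{l\in\cN_i}h_l\big(D_{il}+\tfrac12\big)^2\Big)^{1/2},\qquad
m_i=\delta_i+\tfrac12 .
\end{equation}
Note that $\ell_i\le h$ and $1\le m_i\le D+1$. Our step-size condition is that, for some $\rho\in(0,1)$,
\begin{equation}\label{step}
0<c_i\,\ell_i\,\delta_i\le\rho,\qquad i\in\cV .
\end{equation}
No agreement on $\rho$ is needed. It suffices that each agent chooses $c_i<1/(\ell_i\delta_i)$.

The primal output attached to $\lam$ is the pair $(\mb x(\lam),\mb z(\lam))$, where
\begin{equation}\label{z}
\mb z_i(\lam)=\prox^{1/(m_ic_i)}_{G_i}\Big[\mb x_i(\lam)+\frac{\bm\mu_i}{m_ic_i}\Big]\in\Omega_i .
\end{equation}
This costs one local proximal step at termination and involves no averaging. The cost of the pair in (P2) and its constraint residual are
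\[
J(\lam)=\sum_{i\in\cV}\big(f_i(\mb x_i(\lam))+G_i(\mb z_i(\lam))\big),\qquad
\mb w_i(\lam)=\big(\mb b^{(i)}-\mb A^{(i)}\mb x(\lam),\ \mb z_i(\lam)-\mb x_i(\lam)\big).
\]

\section{Convergence Analysis and Discussion}\label{s5}

The proofs in \cite{WH21,FJ23} apply the convexity inequality at the points where the delayed gradients were evaluated. That step is unavailable for \eqref{alg}, because different blocks of $\nabla p_l$ are evaluated at different points. We show instead that the delay errors are summable, by means of a residual that can be made monotone.

For $\lam\in\dom\Psi$, let $S_i(\lam_i,\ze)=q_i(\lam_i)+q_i^\diamond(\ze)-\langle\ze,\lam_i\rangle\ge0$, and define
\begin{equation}\label{Phi}
\Phi(\lam)=\sum_{i\in\cV}\Phi_i(\lam),\qquad
\Phi_i(\lam)=\min_{\ze}\Big\{\frac{c_i}2\|\nabla_iP(\lam)+\ze\|^2+\frac1{m_i}S_i(\lam_i,\ze)\Big\}.
\end{equation}
The conjugate $q_i^\diamond(\ze)$ equals $G_i(\mb z)$ if $\ze=(\mb 0,\mb z)$, and is infinite otherwise. By \eqref{grad} and \eqref{z}, the unique minimizer in \eqref{Phi} is therefore $\ze_i(\lam)=(\mb 0,\mb z_i(\lam))$, and $\mb w_i(\lam)=\nabla_iP(\lam)+\ze_i(\lam)$. Put $S(\lam)=\sum_iS_i(\lam_i,\ze_i(\lam))$.

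Assumptions \ref{a1}--\ref{a4} and condition \eqref{step} are in force in the next three lemmas.

\begin{Lemma}\label{l2}
For $\lam\in\dom\Psi$ and $\lam^*\in\cH$, the following hold.
\begin{enumerate}
\item[(i)] $\frac12\|\mb w(\lam)\|_c^2+\frac{1}{D+1}S(\lam)\le\Phi(\lam)\le\Delta(\lam)/\min_i\delta_i$.
\item[(ii)] $\Phi(\lam)\le\frac12\|\mb r\|_c^2$ for every $\mb r\in\partial\Psi(\lam)$.
\item[(iii)] $J(\lam)-H^*-\langle\mb w(\lam),\lam^*\rangle=\langle\mb w(\lam),\lam-\lam^*\rangle+S(\lam)-\Delta(\lam)\ge0$.
\end{enumerate}
\end{Lemma}
The proof is in Appendix \ref{pl2}. The next lemma describes the change of $\Phi$ in a step with an arbitrary gradient error.

\begin{Lemma}\label{l3}
Let $\lam\in\dom\Psi$, let $\mb e$ be any vector, and let $\lam_i^+=\prox^{c_i}_{q_i}[\lam_i-c_i(\nabla_iP(\lam)-\mb e_i)]$ for all $i$. With $\mb u=\nabla P(\lam^+)-\nabla P(\lam)$,
\[
\Phi(\lam^+)-\Phi(\lam)\le-\langle\mb u,\lam^+-\lam\rangle+\sum_{i\in\cV}\frac{c_i}{4\delta_i}\|\mb e_i+m_i\mb u_i\|^2 .
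\]
\end{Lemma}
The proof is in Appendix \ref{pl3}. For a delay error, the last sum involves only increments of gradients. It can then be absorbed by the first term, with the help of a memory term.

\begin{Lemma}\label{l4}
Along \eqref{alg}, let $\eps(k)=\nabla P(\lam(k+1))-\mb v(k)$. There are non-negative sequences $U(k)$ and $\nu(k)$, with $U(0)=0$, such that for $E(k)=\Phi(\lam(k))+U(k)$ and all $k\ge0$,
\begin{align}
E(k+1)&\le E(k)-(1-\rho)\nu(k),\label{E1}\\
U(k+1)&\le D\,\nu(k),\label{E2}\\
\|\eps(k)\|_c^2&\le2\rho(D+1)\nu(k).\label{E3}
\end{align}
\end{Lemma}
The proof is in Appendix \ref{pl4}. We can now state the main result.

\begin{Theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a4} and condition \eqref{step} hold, and fix $\lam^*\in\cH$. Put
\begin{align*}
T&=\frac{2(1+\rho)(2+\rho)}{1-\rho}\,(D+1),\\
\Lambda&=\frac{1+\rho}2\|\lam(0)-\lam^*\|_{1/c}^2+(T+1)\Delta(\lam(0))+\frac{T(T+1)}2\Phi(\lam(0)).
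\end{align*}
Then, for every $K\ge0$, the iterates \eqref{alg} satisfy
\begin{align}
\Psi(\lam(K))-\Psi^*&\le\frac{3\Lambda}{5(K+T)},\label{T1}\\
\|\mb w(\lam(K))\|_c&\le\frac{2\sqrt\Lambda}{K+T},\label{T2}\\
|J(\lam(K))-H^*|&\le\frac{\sqrt2\,\Lambda+2\sqrt\Lambda\,\|\lam^*\|_{1/c}}{K+T}.\label{T3}
\end{align}
Moreover, $\lam(K)$ converges to a point of $\cH$, and the left-hand sides of \eqref{T1}--\eqref{T3} are $o(1/K)$.
\end{Theorem}
The proof is in Appendix \ref{pmain}.

\begin{Remark}
Take $D_{il}=D$ on all links. The condition $c_ih(D+1)^2\le1$ of \cite{WH21} implies \eqref{step} with $\rho=\frac12$, so Theorem \ref{main} covers every run considered there. It also permits $c_i=1/((2D+1)\ell_i)$. For that choice $T=15(D+1)$, and Lemma \ref{l2}(i) gives
\[
\Lambda\le(D+1)\Big(\frac32\sum_{i\in\cV}\ell_i\|\lam_i(0)-\lam_i^*\|^2+256\,\Delta(\lam(0))\Big).
\]
The dual error, the cost error and the infeasibility $(\sum_i\|\mb w_i\|^2/\ell_i)^{1/2}$ are then all $O((D+1)/K)$. On graphs of bounded degree with comparable $h_l$, the constants $\ell_i$ do not grow with $N$, whereas $h$ grows linearly. The initial gap enters $\Lambda$ as it enters the PIAG bound of \cite{Wu22}, while the constant in \cite{WH21} contains the lengths of the first steps instead. We have not optimized the coefficient of this term.
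\end{Remark}

\begin{Remark}
The optimality condition in \eqref{Phi} and Lemma \ref{l1}(i) show that $\mb w$ is a gradient mapping:
\[
\mb w_i(\lam)=\frac1{m_ic_i}\Big(\lam_i-\prox_{q_i}^{m_ic_i}\big[\lam_i-m_ic_i\nabla_iP(\lam)\big]\Big).
\]
The proofs of \eqref{T1}, \eqref{T2} and of the convergence of the iterates use only the following structure. Each $p_l$ is convex with an $h_l$-Lipschitz gradient, each $q_i$ is proper, closed and convex, and $\cN_i$ contains every $l$ for which $p_l$ depends on block $i$. These conclusions therefore also hold for affine inequality constraints, where $q_i$ includes the restriction $\bm\theta_i\ge\mb 0$. With a single block, they give a last-iterate $O(1/K^2)$ bound on the squared gradient mapping of PIAG for every $c<1/(h(D+\frac12))$.
\end{Remark}

The following examples show how much room Theorem \ref{main} leaves.

\begin{Proposition}\label{sharp}
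Let $D_{il}=D$ on all links.
\begin{enumerate}
\item[(i)] For every $D$, every $\rho\in(0,1)$ and every $K\ge\max\{T+1,(D+1)/\rho\}$, there is a run with $c_i\ell_i\delta_i=\rho$ and $\lam^*=\mb 0$ such that
\[
\Delta(\lam(K))=J(\lam(K))-H^*\ge\frac{\Lambda}{32K},\qquad \|\mb w(\lam(K))\|_c\ge\frac{\sqrt\Lambda}{6K}>0 .
\]
\item[(ii)] For every $D$ and every $\rho>\frac32$, there is an unbounded run with $c_i\ell_i\delta_i=\rho$.
\item[(iii)] Let $D=1$. Suppose that $\lam(\tau_{il}(k))$ in \eqref{alg} may be replaced by a vector in which each block is taken separately from instant $k$ or $k-1$. Then for every $\rho\in(0,1)$ and $C>0$, there are a run satisfying \eqref{step} and an index $K$ with $\Delta(\lam(K))>C\Lambda/K$.
\end{enumerate}
\end{Proposition}
The proof is in Appendix \ref{psharp}. Part (ii) is a discrete form of the classical $3/2$ example for delay equations, due to Myshkis (see \cite{Yorke70}). Part (iii) explains why we keep the common counter inside each $\mb x_l(t)$.

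\section{Numerical Result}\label{s6}

We evaluate the step-size conditions for the electricity market of \cite[Section 6]{WH21}, using the quadratic branch of each utility. The five agents form a complete graph, so $\ell_i=h$. Here $\|\mb C_l\|^2=9$ and $(\sigma_l)=(0.0062,\,0.0148,\,0.187,\,0.0834,\,0.2014)$. Hence $h\approx2260$ and $h_5/h\approx0.0198$.

Table \ref{tab} lists the resulting lower limits on $1/(c_ih)$. The entries are computed from the formulas and are not simulation results. For $D=15$, the step-size limit grows by a factor of about $16$. If only the messages of agent 5 are late, a case outside the model of \cite{WH21}, the factor exceeds $100$.

\begin{table}[ht]
\centering
\caption{Lower limits on $1/(c_ih)$.}\label{tab}
\begin{tabular}{lccccc}
\hline
$D$ & 0 & 3 & 5 & 10 & 15\\
\hline
Wang and Hu \cite{WH21}, common delay & 1 & 16 & 36 & 121 & 256\\
Theorem \ref{main}, all links delayed & 0.5 & 3.5 & 5.5 & 10.5 & 15.5\\
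Theorem \ref{main}, only $\mb x_5$ delayed & 0.5 & 0.70 & 0.92 & 1.56 & 2.23\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s7}

Asyn-DPG keeps its $O(1/K)$ dual rate when every link has its own bounded delay, with step-sizes that are chosen locally and scale inversely with the delay. The same rate holds for the feasibility and the cost of the last primal iterate. We have not determined the exact step-size threshold for a fixed $D\ge1$. In terms of $c_i\ell_i\delta_i$, it lies between $1$ and $\frac32$.

\appendix

\section{Proof of Lemma \ref{l2}}\label{pl2}

(i) The first inequality follows from $m_i\le D+1$. For the second, let $\delta=\min_i\delta_i$ and test \eqref{Phi} with $\ze_i^*=-\nabla_iP(\lam^*)\in\partial q_i(\lam_i^*)$. Put $\beta=P(\lam)-P(\lam^*)-\langle\nabla P(\lam^*),\lam-\lam^*\rangle$. Lemma \ref{l1}(i) gives
\[
\sum_iS_i(\lam_i,\ze_i^*)=\sum_i\big(q_i(\lam_i)-q_i(\lam_i^*)-\langle\ze_i^*,\lam_i-\lam_i^*\rangle\big)=\Delta(\lam)-\beta .
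\]
By the Cauchy--Schwarz inequality, the bound $c_i\ell_i\le1/\delta$ and Lemma \ref{l1}(iii),
\[
\sum_i\frac{c_i}2\|\nabla_iP(\lam)-\nabla_iP(\lam^*)\|^2
\le\sum_i\frac{c_i\ell_i}2\sum_{l\in\cN_i}\frac{\|\nabla_ip_l(\lam)-\nabla_ip_l(\lam^*)\|^2}{h_l}\le\frac\beta\delta .
\]
Since $1/m_i\le1/\delta$, these two relations give $\Phi(\lam)\le\Delta(\lam)/\delta$.

(ii) Test \eqref{Phi} with $\mb r_i-\nabla_iP(\lam)\in\partial q_i(\lam_i)$, at which $S_i(\lam_i,\cdot)$ vanishes.

(iii) We omit the argument $\lam$ of $\mb x$, $\mb z$, $\ze$, $\mb w$ and $S$. By Lemma \ref{l1}(i) and the definition of $S_i$,
\[
f_l(\mb x_l)=\langle\nabla p_l(\lam),\lam\rangle-p_l(\lam),\qquad
G_i(\mb z_i)=q_i^\diamond(\ze_i)=S_i(\lam_i,\ze_i)+\langle\ze_i,\lam_i\rangle-q_i(\lam_i).
\]
Summation gives
\begin{equation}\label{Jid}
J(\lam)=\langle\mb w,\lam\rangle+S-\Psi(\lam).
\end{equation}
At $\lam^*$, part (i) gives $\mb w=\mb 0$ and $S=0$. The output at $\lam^*$ is thus feasible and has cost $-\Psi^*$, so weak duality yields $H^*=-\Psi^*$. The identity in (iii) now follows from \eqref{Jid}. The inequality is the sum of
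\[
P(\lam)-P(\lam^*)\le\langle\nabla P(\lam),\lam-\lam^*\rangle
\quad\text{and}\quad
q_i(\lam_i)-q_i(\lam_i^*)\le S_i(\lam_i,\ze_i)+\langle\ze_i,\lam_i-\lam_i^*\rangle,\ \ i\in\cV .
\]
The latter inequalities restate $S_i(\lam_i^*,\ze_i)\ge0$. \qed

\section{Proof of Lemma \ref{l3}}\label{pl3}

Fix $i$. Let $\mb d_i=\lam_i^+-\lam_i$, $\ze_i=\ze_i(\lam)$ and $\mb w_i=\mb w_i(\lam)$. The proximal step gives
\[
\bm\xi_i:=\mb e_i-\nabla_iP(\lam)-\mb d_i/c_i\in\partial q_i(\lam_i^+).
\]
We test $\Phi_i(\lam^+)$ with the convex combination $\ze_i^+=\ze_i+(\bm\xi_i-\ze_i)/m_i$. The function $S_i(\lam_i^+,\cdot)$ is convex, non-negative and zero at $\bm\xi_i$. Hence
\begin{align}
S_i(\lam_i^+,\ze_i^+)\le S_i(\lam_i^+,\ze_i)
&=S_i(\lam_i,\ze_i)+q_i(\lam_i^+)-q_i(\lam_i)-\langle\ze_i,\mb d_i\rangle\nonumber\\
&\le S_i(\lam_i,\ze_i)+\langle\bm\xi_i-\ze_i,\mb d_i\rangle .\label{Sstep}
\end{align}
Put $\mb y_i=\mb u_i+(\bm\xi_i-\ze_i)/m_i$. Then $\nabla_iP(\lam^+)+\ze_i^+=\mb w_i+\mb y_i$, and
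\begin{equation}\label{wid}
\mb w_i=\nabla_iP(\lam)+\bm\xi_i-m_i(\mb y_i-\mb u_i)=\mb e_i+m_i\mb u_i-m_i\mb y_i-\mb d_i/c_i .
\end{equation}
Using first \eqref{Sstep} and then \eqref{wid}, we obtain
\begin{align*}
\Phi_i(\lam^+)-\Phi_i(\lam)
&\le c_i\langle\mb w_i,\mb y_i\rangle+\frac{c_i}2\|\mb y_i\|^2+\langle\mb y_i-\mb u_i,\mb d_i\rangle\\
&=-\langle\mb u_i,\mb d_i\rangle+c_i\langle\mb e_i+m_i\mb u_i,\mb y_i\rangle-c_i\big(m_i-\tfrac12\big)\|\mb y_i\|^2\\
&\le-\langle\mb u_i,\mb d_i\rangle+\frac{c_i}{4\delta_i}\|\mb e_i+m_i\mb u_i\|^2 .
\end{align*}
The last step maximizes over $\mb y_i$ and uses $m_i-\frac12=\delta_i$. Summing over $i$ completes the proof. \qed

\section{Proof of Lemma \ref{l4}}\label{pl4}

Sums over $l$ run over $\cN_i$, and empty sums are zero. Let
\[
a_{il}(k)=\|\nabla_ip_l(\lam(k+1))-\nabla_ip_l(\lam(k))\|\quad(k\ge0),\qquad a_{il}(k)=0\quad(k<0).
\]
With $\pi_{il}=h_l(m_i+D_{il})$, define
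\begin{align*}
\nu_i(k)&=\sum_l\frac1{\pi_{il}}\Big(m_ia_{il}(k)^2+\sum_{j=1}^{D_{il}}a_{il}(k-j)^2\Big),\qquad \nu(k)=\sum_i\nu_i(k),\\
U(k)&=\sum_i\sum_l\frac1{\pi_{il}}\sum_{j=1}^{D_{il}}(D_{il}+1-j)\,a_{il}(k-j)^2 .
\end{align*}
Clearly $U(0)=0$. The inner sum in $U(k+1)$ equals $\sum_{j=0}^{D_{il}}(D_{il}-j)a_{il}(k-j)^2$. Comparing coefficients proves \eqref{E2}, and also gives the equality in
\begin{equation}\label{coco}
U(k+1)-U(k)+\nu(k)=\sum_i\sum_l\frac{a_{il}(k)^2}{h_l}\le\langle\mb u,\lam(k+1)-\lam(k)\rangle .
\end{equation}
Here $\mb u=\nabla P(\lam(k+1))-\nabla P(\lam(k))$, and the inequality is Lemma \ref{l1}(iii) applied to each $p_l$.

Let $\mb e=\nabla P(\lam(k))-\mb v(k)$, so that $\eps(k)=\mb e+\mb u$. The triangle inequality and Assumption \ref{a4} give
\begin{equation}\label{tri}
\|\mb u_i\|\le\sum_la_{il}(k),\qquad \|\mb e_i\|\le\sum_l\sum_{j=1}^{D_{il}}a_{il}(k-j).
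\end{equation}
Since $m_i+D_{il}=\delta_i+(D_{il}+\frac12)$, definition \eqref{const} implies
\begin{equation}\label{rms}
\sum_l\pi_{il}(m_i+D_{il})\le2\sum_lh_l\Big(\delta_i^2+\big(D_{il}+\tfrac12\big)^2\Big)=4\ell_i\delta_i^2 .
\end{equation}
By \eqref{tri}, the Cauchy--Schwarz inequality, \eqref{rms} and \eqref{step},
\[
\frac{c_i}{4\delta_i}\|\mb e_i+m_i\mb u_i\|^2\le\frac{c_i}{4\delta_i}\Big(\sum_l\pi_{il}(m_i+D_{il})\Big)\nu_i(k)\le\rho\,\nu_i(k).
\]
Insert this in Lemma \ref{l3} and add \eqref{coco}. The result is \eqref{E1}.

It remains to prove \eqref{E3}. From $2-1/m_i\le m_i\le D+1$ we get
\[
2\delta_i\Big(D_{il}+\frac1{m_i}\Big)=D_{il}(m_i-1)+m_iD_{il}+2-\frac1{m_i}\le(D+1)(m_i+D_{il}).
\]
A second use of \eqref{tri}, the Cauchy--Schwarz inequality and \eqref{rms} gives
\[
c_i\|\mb e_i+\mb u_i\|^2\le c_i\Big(\sum_l\pi_{il}\Big(D_{il}+\frac1{m_i}\Big)\Big)\nu_i(k)
\le2(D+1)c_i\ell_i\delta_i\,\nu_i(k).
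\]
Summing over $i$ and using \eqref{step} proves \eqref{E3}. \qed

\section{Proof of Theorem \ref{main}}\label{pmain}

Write $\Delta(k)=\Delta(\lam(k))$ and $R(k)=\|\lam(k)-\lam^*\|_{1/c}$.

\emph{Step 1: one-step inequalities.} By the optimality condition of \eqref{alg}, there is $\mb r\in\partial\Psi(\lam(k+1))$ with
\[
\lam_i(k+1)-\lam_i(k)=c_i\big(\eps_i(k)-\mb r_i\big),\qquad i\in\cV .
\]
Convexity gives $\langle\mb r,\lam(k+1)-\lam^*\rangle\ge\Delta(k+1)$. Hence
\begin{align}
R(k+1)^2&=\sum_i\frac1{c_i}\langle\lam_i(k)-\lam_i^*,\lam_i(k+1)-\lam_i^*\rangle+\langle\eps(k)-\mb r,\lam(k+1)-\lam^*\rangle\nonumber\\
&\le\big(R(k)+\|\eps(k)\|_c\big)R(k+1)-\Delta(k+1).\label{fejer}
\end{align}
In particular,
\begin{equation}\label{dist}
\tfrac12R(k+1)^2-\tfrac12R(k)^2\le\|\eps(k)\|_cR(k+1)-\Delta(k+1).
\end{equation}
Convexity also gives
\[
\Delta(k+1)-\Delta(k)\le\sum_ic_i\langle\mb r_i,\eps_i(k)-\mb r_i\rangle\le\tfrac12\|\eps(k)\|_c^2-\tfrac12\|\mb r\|_c^2 .
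\]
By Lemma \ref{l2}(ii) and \eqref{E2}, $\frac12\|\mb r\|_c^2\ge E(k+1)-D\nu(k)$. Together with \eqref{E3}, this yields
\begin{equation}\label{desc}
\Delta(k+1)-\Delta(k)+E(k+1)\le(1+\rho)(D+1)\nu(k).
\end{equation}

\emph{Step 2: a decreasing potential.} Put $s=k+T$ and $\alpha_k=1+\rho T/s$. Then $1\le\alpha_k\le1+\rho$ and $\alpha_k-\alpha_{k+1}=\rho T/(s(s+1))$. Define
\[
V(k)=\frac{\alpha_k}2R(k)^2+(s+1)\Delta(k)+\frac{s(s+1)}2E(k),
\]
so that $V(0)=\Lambda$. We have the identity
\begin{align*}
V(k+1)-V(k)={}&\frac{\alpha_k}2\big(R(k+1)^2-R(k)^2\big)+\Delta(k+1)-\frac{\rho T}{2s(s+1)}R(k+1)^2\\
&+(s+1)\big(\Delta(k+1)-\Delta(k)+E(k+1)\big)+\frac{s(s+1)}2\big(E(k+1)-E(k)\big).
\end{align*}
By \eqref{dist} and $\alpha_k\ge1$, the first line on the right is at most
\begin{align*}
\alpha_k\|\eps(k)\|_cR(k+1)-\frac{\rho T}{2s(s+1)}R(k+1)^2
&\le\frac{\alpha_k^2s(s+1)}{2\rho T}\|\eps(k)\|_c^2\\
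&\le(1+\rho)^2(D+1)\frac{s(s+1)}T\nu(k),
\end{align*}
where the last step is \eqref{E3}. The second line is bounded by \eqref{desc} and \eqref{E1}. The definition of $T$ says that $\frac{1-\rho}2=(1+\rho)(2+\rho)(D+1)/T$. Therefore
\begin{align}
V(k+1)-V(k)&\le(1+\rho)(D+1)(s+1)\Big(\frac{(1+\rho)s}T+1-\frac{(2+\rho)s}T\Big)\nu(k)\nonumber\\
&=-\frac{(1+\rho)(D+1)}T\,k(s+1)\,\nu(k)\le0 .\label{pot}
\end{align}

\emph{Step 3: the three bounds.} Now let $s=K+T$, $W=\|\mb w(\lam(K))\|_c$ and $S=S(\lam(K))$. By \eqref{pot}, Lemma \ref{l2}(i) and $s\ge4(D+1)$,
\begin{equation}\label{final}
\Lambda\ge s\Delta(K)+\frac12R(K)^2+\frac{s^2}4W^2+\frac{s^2S}{2(D+1)}
\ge s\Delta(K)+\frac s{\sqrt2}\big(WR(K)+S\big).
\end{equation}
The first inequality in \eqref{final} gives \eqref{T2}. Lemma \ref{l2}(iii) gives
\begin{equation}\label{conv}
\Delta(K)\le WR(K)+S,\qquad |J(\lam(K))-H^*|\le WR(K)+S+W\|\lam^*\|_{1/c}.
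\end{equation}
Since $1+1/\sqrt2>5/3$, the bounds \eqref{T1} and \eqref{T3} follow from \eqref{final}, \eqref{conv} and \eqref{T2}.

\emph{Step 4: asymptotics.} Summing \eqref{pot} shows that $\sum_kk^2\nu(k)<\infty$. By \eqref{E3} and the Cauchy--Schwarz inequality, $\sum_k\|\eps(k)\|_c<\infty$. By \eqref{final}, the iterates are bounded and $\Delta(k)\to0$. As $\Psi$ is closed, they have a cluster point in $\cH$. Take this point as $\lam^*$. Inequality \eqref{fejer} gives $R(k+1)\le R(k)+\|\eps(k)\|_c$, and a subsequence of $R(k)$ tends to zero. Hence $R(k)\to0$.

The inequalities \eqref{E1}, \eqref{E3}, \eqref{dist} and \eqref{desc} have coefficients that do not depend on $k$. Step 2 may therefore be started at any instant $j$, with $s=k-j+T$. This gives
\[
\limsup_{K\to\infty}\Big(K\Delta(K)+\frac{K^2}2E(K)\Big)\le\frac{1+\rho}2R(j)^2+(T+1)\Delta(j)+\frac{T(T+1)}2E(j).
\]
We have $E(j)\to0$ because $V$ is bounded, so the right-hand side tends to zero as $j\to\infty$. Thus $\Delta(K)=o(1/K)$ and $\Phi(\lam(K))=o(1/K^2)$. Lemma \ref{l2}(i) and \eqref{conv} give the remaining claims. \qed

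\section{Proof of Proposition \ref{sharp}}\label{psharp}

In all examples $M=B=1$, $G_i=0$, $\mb b^{(i)}=0$ and $c_i=1$. Then $\bm\mu(k)=\mb 0$ for all $k$, $\lam^*=\mb 0$ is optimal, and $\Psi^*=H^*=0$.

For (i) and (ii), take one agent with $f(x)=\sigma x^2/2$, the constraint $ax=0$ and $\theta(0)=1$. Put $\kappa=a^2/\sigma$. Then $h=\kappa+1/\sigma$, so every pair $0<\kappa<h$ can be realized. We fix $h=\rho/(D+\frac12)$. The iteration is $\theta(k+1)=\theta(k)-\kappa\theta(\tau(k))$, and
\[
\Delta=J=\kappa\theta^2/2,\qquad \|\mb w\|_c=\kappa|\theta|,\qquad \Phi=\kappa^2\theta^2/2 .
\]

(i) Take $\kappa=1/(2K)<h$ and $\tau(k)=k$. Then $\theta(K)=(1-\kappa)^K\ge\frac12$ and $\Lambda\le1+\frac14+\frac1{16}<2$. Hence $\Delta(\lam(K))\ge1/(16K)$ and $\|\mb w(\lam(K))\|_c\ge1/(4K)$, which imply the claim.

(ii) Choose $\kappa<h$ with $\kappa(D+\frac12)>\frac32$, and let $j=\lfloor1/\kappa\rfloor\le D$. Use $\tau(k)=\max\{0,k-D\}$ for $0\le k\le D+j$. Then $\theta(t)=1-t\kappa$ for $t\le D+1$, and
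\[
\theta(D+j+1)=1-\big(D+\tfrac12\big)\kappa-\Big(\frac\kappa2+\kappa\sum_{t=1}^j(1-t\kappa)\Big).
\]
The last bracket is the trapezoidal sum, with mesh $\kappa$, of the convex function $\max\{1-y,0\}$ on $y\ge0$. It is therefore at least $\frac12$, and $\theta(D+j+1)<-1$. Repeating this delay pattern makes $|\theta|$ grow geometrically.

(iii) \emph{The instance.} The agents are the vertices $v=(v_0,\dots,v_n)\in\{-1,1\}^{n+1}$ and the edges of the hypercube. Each edge is a neighbour of its two endpoints. Let $v^t$ be $v$ with coordinate $t$ reversed, and let $e(v,t)$ be the edge joining them. We use weights $\omega_0=\rho/9$, $\omega_1=\omega_0/2$ and $0<\omega_{t+1}\le\omega_t/2$ for $1\le t\le n$, to be fixed below.

An edge in direction $t$ has cost $x_e^2/(2\omega_t)$ and the trivial constraint $0=0$, whose multiplier starts and stays at zero. Vertex $v$ has cost $x_v^2/(2\omega_{n+1})$ and the constraint $x_v+\sum_{t=0}^nv_tx_{e(v,t)}=0$. Then
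\[
\Psi=\sum_{t=0}^n\ \sum_{v:\,v_t=1}\frac{\omega_t}2(\theta_v-\theta_{v^t})^2+\frac{\omega_{n+1}}2\sum_v\theta_v^2 .
\]
We have $h_{e(v,t)}=3\omega_t$ and $h_v=2\omega_{n+1}$. Hence $\ell_i\le6\omega_0$ and $\delta_i=\frac32$, so \eqref{step} holds.

Start from $\theta_v(0)=v_1+\dots+v_n$, and set $\theta(-1)=\theta(0)$. Then $R^2:=\|\lam(0)\|^2=n2^{n+1}$ and $\Delta(\lam(0))\le R^2$. By Lemma \ref{l2}(i), $\Lambda\le C_\rho R^2$, where $C_\rho$ depends only on $\rho$.

\emph{The delays.} The run begins with phases $j=1,\dots,n$ of lengths $K_j$. In phase $j$, each vertex with $v_j=1$ uses its own current multiplier and the previous multiplier of $v^0$. All other information is current. Thus
\[
\theta_v(k+1)=\Big(1-\sum_{t=0}^{n+1}\omega_t\Big)\theta_v(k)+\omega_0\,\theta_{v^0}\Big(k-\frac{1+v_j}2\Big)+\sum_{t=1}^n\omega_t\theta_{v^t}(k).
\]
The matrix acting on $(\theta(k),\theta(k-1))$ is non-negative with row sums at most one. It is therefore non-expansive in the maximum norm.

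Consider the idealized phase $j$ in which $\omega_t=0$ for all $t>j$. It acts separately on each subcube with $v_{j+1},\dots,v_n$ fixed. On such a subcube, keep the current values of all vertices and the previous values of those with $v_j=1$. The resulting matrix is stochastic and irreducible and has a positive diagonal entry. By the Perron--Frobenius theorem, all values on the subcube tend to a common limit. This limit is determined by the conserved quantity
\[
\sum_v\theta_v(k)+\omega_0\sum_{v:\,v_j=1}\theta_v(k-1),
\]
where the sums run over the subcube. Put $\eta=\omega_0/(2+\omega_0)$ and $y^j_v=j\eta+\sum_{t=j+1}^nv_t$. It follows that the idealized phase, started at $(y^{j-1},y^{j-1})$, converges to $(y^j,y^j)$.

We now fix the parameters in the order $K_1,\omega_2,K_2,\dots,K_n,\omega_{n+1}$. Choose $K_j$ so that the idealized phase ends within $\eta/4$ of its limit in the maximum norm. This choice depends only on $\omega_0,\dots,\omega_j$. Then require $\omega_{j+1}\le\eta/(16nK_j)$, and take $\omega_{n+1}=1/(2K')$ for an integer $K'$.

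The true and idealized one-step matrices of phase $j$ differ by at most $4\omega_{j+1}$ in the induced maximum norm, and $\|y^{j-1}\|_\infty\le n$. Each phase therefore adds at most $4nK_j\omega_{j+1}+\eta/4\le\eta/2$ to the deviation from the idealized limits. Since $y^0=\theta(0)$ and $y^n_v=n\eta$, every $\theta_v$ is at least $n\eta/2$ after phase $n$.

\emph{The error.} Perform $K'$ further steps without delay. They multiply $\min_v\theta_v$ by at least $(1-\omega_{n+1})^{K'}\ge\frac12$. At the final instant $K\ge K'$,
\[
\Delta(\lam(K))\ge\frac{2^{n+1}}{4K'}\Big(\frac{n\eta}4\Big)^2\ge\frac{n\eta^2}{64\,C_\rho}\cdot\frac\Lambda K .
\]
As $\eta$ depends only on $\rho$, a large enough $n$ proves the claim. \qed

\end{document}
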